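# The Price of Off-Line Gains in State-Output Risk-Constrained Control of Partially Observed Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Linear Quadratic (LQ) control of partially observed linear systems under budgets on the predictive variances of the state and output penalties, conditioned on past outputs. For non-Gaussian noise the optimal gains are in general random. We ask how much risk aversion is lost by an *off-line* policy, meaning one that is affine in the minimum mean square error (mmse) estimates with deterministic coefficients.

For log-concave noise and initial state, in fixed dimension, the worst-case loss is of exact order $\log N$ in the horizon $N$. Whenever the constrained problem has a finite positive value, an explicit Riccati policy attains $1+\gamma$ times that value and exceeds each budget by a factor of at most $\mathrm{poly}(d,1/\gamma)\log(2N)$. Here $d$ is the state dimension plus the rank of the output weight, and the bound is uniform over system matrices and log-concave laws. A three-state system with uniform noise shows that the logarithm is necessary. Polynomial dependence on $d$ is also necessary. If the output noise may be a mixture of two Gaussians, the loss is unbounded already for $N=1$.

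## 1 Introduction

A controller that acts on noisy measurements faces two sources of risk: the next disturbance, and its own error about the current state. Under Gaussian noise the covariance of this error is known in advance. Under other noise laws some measurements are much more informative than others, so a cautious controller may wait and act only when it is confident. A stored gain schedule cannot adapt in this way.

Tsiamis, Kalogerias, Ribeiro and Pappas [2] constrain the variance of the next state penalty given the past outputs, which accounts for both sources. Their optimal gains solve a Riccati equation involving nested conditional expectations. Koumpis, Tsiamis and Kalogerias [3] add an output constraint, and condition on the hidden past states as well. This removes the estimation error from the risk and yields gains that can be stored. They note that some risk aversion is given up, but do not quantify it.

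We ask *how much has to be given up by any controller of their form*, when risk is measured with the estimation error included. Our results are as follows.

**A logarithmic guarantee.** We replace the noise covariances in the inflated penalty of [3] by the mean square errors of the optimal predictor, and drop the third-moment terms. Suppose that the noise and initial state are log-concave and that the constrained problem has a finite positive value. Then this policy, suitably tuned, is within $1+\gamma$ of the optimum over all nonlinear policies. It meets both budgets up to a factor $\mathrm{poly}(d,1/\gamma)\log(2N)$ (Theorem 1). No stability, observability, symmetry or smoothness is assumed.

**Lower bounds.** For off-line policies within 10% of the optimal cost, the factor $\log N$ is unavoidable, even when the Kalman filter is exact. So is a factor linear in the state dimension. For Gaussian mixtures, the type of noise simulated in [3], no bound in terms of $d$ and $N$ exists (Theorem 2).

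**Two tools.** We compare the posterior covariance of a log-concave model with its mean, with constants independent of the number of measurements (Proposition 1). We also show that a contractive time-varying system of order $n$ has gain $O(n^{5/2})$ when its impulse response is replaced by its absolute value (Lemma 1).

**Related work.** Predictive variance constraints for LQ regulation go back to [1]. For this risk, [2] obtains deterministic optimal gains under full observation and under Gaussian noise. Later variants, such as ergodic risk [4] and temporally coupled penalties [5], use state feedback. We know of no earlier bound comparing off-line and optimal policies for the partially observed non-Gaussian problem.

For general partially observed systems, [6] gives additive bounds on the loss of certainty equivalence, in terms of the estimation error and the smoothness of the model. Our bound is multiplicative and allows arbitrarily large estimation errors. It is an adaptivity gap in the spirit of [7]. Log-concavity is used in [8] to prove near-optimality of linear maps in a static recovery problem.

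Posterior covariances of log-concave vectors observed in Gaussian noise are central to stochastic localization [9], and sharp upper bounds on variances of quadratic forms appear in [10]. We need lower bounds too, for arbitrary log-concave observations. For these we use the known link between the covariogram and the projection body [11, 12]. Lemma 1 is a time-varying counterpart of an inequality of Boyd and Doyle [13].

**Notation.** We write $|x|$ for the Euclidean norm and $\|x\|_Q^2=x^\top Qx$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random vectors, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letter $c$ denotes positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le c\,d^{\,c}\,b$, and $a\asymp b$ if also $b\lesssim a$.

## 2 Risk-constrained formulation with the estimation error included

Consider the system
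$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=Cx_t+\epsilon_t,$$
with $x_t\in\mathbb R^n$. The pairs $(x_0,\epsilon_0),(w_1,\epsilon_1),\dots,(w_N,\epsilon_N)$ are independent and have finite fourth moments. The last $N$ are identically distributed, with mean $(\bar w,\bar\epsilon)$. The two members of a pair may be dependent. Let $\omega$ be the vector of all these variables, and put $W=\mathrm{Cov}(w_1)$ and $P=\mathrm{Cov}(Cw_1+\epsilon_1)$.

**Assumption 1 (Log-Concavity).** Each of the above pairs has a log-concave law, possibly supported on an affine subspace.

This includes deterministic initial states, and noise with independent Gaussian, uniform, Laplace or exponential components.

A policy is *admissible* if each $u_t$ is a square-integrable function of $y_{0:t}$. By linearity, $\mathscr F_t=\sigma(y_{0:t})$ is also generated by the zero-input outputs [3, proof of Lemma 2]. Hence neither $\mathscr F_t$ nor the estimation and prediction errors depend on the policy. Let $\widehat x_{t|t}=\mathbb E[x_t|\mathscr F_t]$.

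Fix $Q,Q_s,Q_o\succeq0$ and $R\succ0$, and let $d=n+\operatorname{rank}Q_o$. With $z_t^s=Q_s^{1/2}x_t$ and $z_t^o=Q_o^{1/2}y_t$, define
$$J(u)=\mathbb E\Big\{\sum_{t=0}^N\|x_t\|_Q^2+\sum_{t=0}^{N-1}\|u_t\|_R^2\Big\},\qquad 
\mathcal R_i(u)=\sum_{t=1}^N\mathbb E\,\mathrm{Var}\big(|z_t^i|^2\,\big|\,\mathscr F_{t-1}\big),$$
for $i\in\{s,o\}$. Given budgets $b_s,b_o>0$, the benchmark is
$$J^*=\inf\{J(u):\ u\text{ admissible},\ \mathcal R_s(u)\le b_s,\ \mathcal R_o(u)\le b_o\}.\tag{1}$$
The problem solved in [3] is obtained by conditioning on $\mathscr F_{t-1}\vee\sigma(x_{0:t-1})$ instead of $\mathscr F_{t-1}$.

We call a policy **off-line** if
$$u_t=k_t+\sum_{\tau\le t}K_{t\tau}\,\widehat x_{\tau|\tau}$$
with deterministic $k_t$ and $K_{t\tau}$. As in [3], the mmse estimate is taken as given, and we do not address its computation.

## 3 Near-optimal off-line controllers

We first show that each risk is comparable to a quadratic cost with random weights. We then replace the weights by their means, which gives a standard LQ problem. Finally, we bound the effect of this replacement by duality.

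**Proposition 1 (Posterior Covariance).** *Let $(X,Y,\xi)$ be jointly log-concave, where $X$ takes values in a space of dimension at most $d$, $Y$ has any finite dimension, and $\xi$ is scalar. Put $\Sigma=\mathrm{Cov}(X|Y)$ and $\bar\Sigma=\mathbb E\Sigma$.*

*(a) If $X$ is scalar and $\sigma^2=\bar\Sigma$, then $\|X-\mathbb E[X|Y]\|_4\le c\sigma$. If also $\sigma>0$ and $g$ is conditionally independent of $X$ given $Y$, then $\mathbb P(|X-g|\le\delta\sigma)\le c\delta$ for all $\delta>0$.*

*(b) For all $\delta>0$,*
$$\mathbb E\big[\xi^2\,\mathbf 1\{\Sigma\not\succeq\delta\bar\Sigma\}\big]\lesssim\delta\,\mathbb E\xi^2 .$$

*(c) $\mathrm{Var}(|X|^2)\asymp\mathbb E[X^\top\mathrm{Cov}(X)X]$.*

The proof is in Appendix 6.1. The first power of $\delta$ in (b) is the source of the logarithm in Theorem 1.

Define the policy-independent matrices
$$S_t^i=\mathrm{Cov}(z_t^i|\mathscr F_{t-1}),\quad \bar S_t^i=\mathbb ES_t^i,\quad W_t=\mathbb E\,\mathrm{Cov}(x_t|\mathscr F_{t-1}),\quad P_t=\mathbb E\,\mathrm{Cov}(y_t|\mathscr F_{t-1}),$$
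and set them to zero for $t=0$. Under Assumption 1, the conditional law of $z_t^i$ is a translate of its zero-input conditional law, which is log-concave. Part (c) therefore gives, for every admissible $u$,
$$\mathcal R_i(u)\asymp\sum_{t=1}^N\mathbb E\,\|z_t^i\|^2_{S_t^i}.\tag{2}$$

### 3.1 The averaged Lagrangian

For $\mu=(\mu_s,\mu_o)$ with positive entries, let
$$\mathcal L(u;\mu)=J(u)+\sum_{i\in\{s,o\}}\mu_i\sum_{t=1}^N\mathbb E\,\|z_t^i\|^2_{\bar S_t^i},\qquad \mathcal L^*=\inf_u\mathcal L(u;\mu).$$
The corresponding inflated state penalty is
$$Q_{\mu,t}=Q+\mu_sQ_sW_tQ_s+\mu_oC^\top Q_oP_tQ_oC .$$
Put $m_t=\mu_oC^\top Q_oP_tQ_o\bar\epsilon$. Starting from $V_N=Q_{\mu,N}$ and $v_N=m_N$, compute
$$\begin{aligned}
H_t&=R+B^\top V_{t+1}B,\\
K_t&=-H_t^{-1}B^\top V_{t+1}A, & V_t&=Q_{\mu,t}+A^\top V_{t+1}A-K_t^\top H_tK_t,\\
k_t&=-H_t^{-1}B^\top(V_{t+1}\bar w+v_{t+1}),\quad & v_t&=m_t+(A+BK_t)^\top(V_{t+1}\bar w+v_{t+1}).
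\end{aligned}$$
Our off-line policy is
$$u_t^\mu=K_t\widehat x_{t|t}+k_t.\tag{3}$$

Its analysis requires fourth moments and uniform bounds to pass through the closed loop with no loss in $N$. The next lemma makes this possible.

**Lemma 1 (Absolute Gain).** *Let $(A_t,B_t,C_t)$ be a finite sequence of matrices, with $A_t\in\mathbb R^{n\times n}$ and arbitrary input and output dimensions, such that*
$$A_tA_t^\top+B_tB_t^\top\preceq I,\qquad A_t^\top A_t+C_t^\top C_t\preceq I.\tag{4}$$
*Then the strictly lower triangular matrix with entries $\|C_tA_{t-1}\cdots A_{\tau+1}B_\tau\|_F$, $t>\tau$, has operator norm at most $100\,n^{5/2}$.*

*Proof.* See Appendix 6.2. ∎

Now stack the weighted signals as $r_t=(r_t',r_t'')$, where $u_N=0$ and
$$r_t'=(Q^{1/2}x_t,\ R^{1/2}u_t),\qquad r_t''=\big((\mu_i\bar S_t^i)^{1/2}z_t^i\big)_{i\in\{s,o\}} .$$
With $r=r_{0:N}$, we have $J(u)=\mathbb E|r'|^2$ and $\mathcal L(u;\mu)=\mathbb E|r|^2$.

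**Lemma 2 (Least-Squares Form).** *There is a deterministic linear change of inputs $u\leftrightarrow a$, causal in both directions, such that*
$$r=\zeta-U(Z-a).\tag{5}$$
*Here $U$ is deterministic, $U^\top U=I$, the vectors $\zeta$ and $Z$ are linear in $\omega$, and $U^\top\zeta=0$. The blocks of $U$ satisfy*
$$\sum_t\Big(\sum_\tau\|U_{t\tau}\|\,\theta_\tau\Big)^2\lesssim\sum_\tau\theta_\tau^2\qquad\text{for all }\theta_\tau\ge0.\tag{6}$$
*The policy (3) minimizes $\mathcal L$ and corresponds to $a_t=\mathbb E[Z_t|\mathscr F_t]$. With $e_t=Z_t-\mathbb E[Z_t|\mathscr F_t]$,*
$$\mathcal L^*=\mathbb E|\zeta|^2+\sum_t\mathbb E|e_t|^2 .\tag{7}$$

*Proof.* See Appendix 6.3. Apart from (6), this is the classical factorization of an LQ cost. ∎

### 3.2 Performance of the off-line policy

Let $\kappa\in[1,\infty]$ be the least number such that $W_t\preceq\kappa W$ and $P_t\preceq\kappa P$ for all $t\le N$, with $\kappa=\infty$ if there is none. Put
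$$\Lambda=\log\big(2\min\{N,\kappa\}\big).$$

**Theorem 1 (Price of Off-Line Gains).** *Let Assumption 1 hold, and suppose that $0<J^*<\infty$. For every $\gamma\in(0,1]$ there are $\mu_s,\mu_o>0$, with $\mu_sb_s=\mu_ob_o$, for which the policy (3) satisfies*
$$J(u^\mu)\le(1+\gamma)J^*,\qquad \mathcal R_i(u^\mu)\le c\,d^{\,c}\,\gamma^{-5}\,\Lambda\,b_i,\quad i\in\{s,o\}.$$

Only one scalar has to be tuned. If $(A,C)$ is detectable and $W,P\succ0$, comparison with a stable linear predictor bounds $\kappa$ uniformly in $N$. The guarantee is then independent of the horizon. The constants we obtain are large, so the theorem describes how the loss scales and is not a numerical design certificate.

The proof rests on two lemmas, both under Assumption 1. The first bounds the true risk of (3). The second limits what any policy can gain by reacting to the random weights in (2).

**Lemma 3 (Risk of the Off-Line Policy).** *For every $\mu$,*
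$$\mu_s\mathcal R_s(u^\mu)+\mu_o\mathcal R_o(u^\mu)\lesssim\mathcal L^* .$$

**Lemma 4 (Dual Bound).** *For $\eta\in(0,\frac12]$ there is a number $0<D\lesssim\eta^{-3}\Lambda$ such that, for every $\mu$ and every admissible $u$,*
$$\sqrt{(1-\eta)\mathcal L^*}\le\sqrt{J(u)}+\sqrt{D\big(\mu_s\mathcal R_s(u)+\mu_o\mathcal R_o(u)\big)} .$$

*Proof of Lemmas 3 and 4.* See Appendices 6.4 and 6.5. ∎

*Proof of Theorem 1.* Take $\eta=\gamma/6$ and $\mu_i=\eta^2J^*/(2Db_i)$. If $u$ is feasible in (1), the last square root in Lemma 4 is at most $\eta\sqrt{J^*}$. Taking the infimum over such $u$ gives
$$J(u^\mu)\le\mathcal L^*\le\frac{(1+\eta)^2}{1-\eta}J^*\le(1+\gamma)J^* .$$
By Lemma 3, $\mathcal R_i(u^\mu)\lesssim J^*/\mu_i=2Db_i/\eta^2\lesssim\gamma^{-5}\Lambda b_i$. ∎

## 4 Examples and lower bounds

**Theorem 2 (Limits of Off-Line Policies).** *In each of the following cases there is an instance of (1), with $Q_o=0$ and $0<J^*<\infty$, in which every off-line policy with $J(u)\le1.1J^*$ has $\mathcal R_s(u)\ge\Phi\,b_s$.*

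1. *$\Phi=\log(4N)/1200$, for any $N$, with $n=3$ and independent uniform noises. Assumption 1 holds.*
2. *$\Phi$ is arbitrarily large, with $N=1$ and $n=3$. The process noise is Gaussian, and the output noise is an independent equal mixture of two centered Gaussians.*
3. *$\Phi=n/200$, for any odd $n\ge3$, with $N=1$ and dependent process and output noises. Assumption 1 holds.*

All three cases use the state $x_t=(\alpha_t,\beta_t,g_t)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$ and the dynamics
$$\alpha_{t+1}=w_{t+1},\qquad\beta_{t+1}=\alpha_t+u_t,\qquad g_{t+1}=g_t-u_{t,1},\qquad x_0=(w_0,0,L).$$
Here $u_{t,1}$ is the first entry of $u_t$, the symbol $w_t$ denotes the nonzero block of the process noise, and the pairs $(w_t,\epsilon_t)$, $t\ge0$, are i.i.d. We take $\|x\|_Q^2=g^2$ and $\|x\|_{Q_s}^2=|\beta|^2$.

The controller thus has to close a gap $g_t$, and each move is added to an uncertain load $\alpha_t$. In each case below, an off-line input $u_t$ is an affine function of the variables $\mathbb E[\alpha_\tau|y_\tau]$, $\tau\le t$.

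### Case 1 (Uniform process noise, uniform output noise)

Let $k=1$, $R=1$, $L=N$ and $y_t=\alpha_t+\epsilon_t$, with $w_t,\epsilon_t$ independent and uniform on $[-1,1]$. Given $\mathscr F_t$, the load $\alpha_t$ is uniform on an interval with midpoint $y_t/2$ and length $\ell_t=2-|y_t|$. In particular, the mmse filter is linear. The length has density $\ell/2$ on $[0,2]$, so $\mathbb E\ell_t^2=2$ and $\mathbb E\ell_t^4=16/3$. Therefore
$$\mathcal R_s(u)=\sum_{t=0}^{N-1}\mathbb E\Big[\frac{\ell_t^2}{3}\Big(u_t+\frac{y_t}2\Big)^2+\frac{\ell_t^4}{180}\Big]
=\frac13\sum_{t=0}^{N-1}\mathbb E\Big[\ell_t^2\Big(u_t+\frac{y_t}2\Big)^2\Big]+\frac{4N}{135}.$$

Consider the policy
$$u_t=\theta_tg_t,\qquad \theta_t=\frac{\mathbf 1\{N\ell_t^2\ge1\}}{N\ell_t^2},$$
which moves further when the load is known more precisely. The gain $\theta_t\in[0,1]$ is independent of $g_t$ and has mean $\bar\theta=\log(4N)/(4N)$. Hence $\mathbb Eg_{t+1}^2\le(1-\bar\theta)\mathbb Eg_t^2$, and $\sum_t\mathbb Eg_t^2\le N^2/\bar\theta$. Using $\ell_t^2\theta_t^2=\theta_t/N$ and $\ell_t|y_t|\le1$, we get
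$$\mathcal R_s(u)\le\frac{2N}3+\frac N6+\frac{4N}{135}\le N,\qquad J(u)\le\frac{8N^3}{\log(4N)} .$$
Set $b_s=N$, so that $J^*\le 8N^3/\log(4N)$.

Now let $u$ be off-line, and put $\bar g_t=\mathbb Eg_t$. When all the outputs change sign, $u_t+y_t/2-\mathbb Eu_t$ changes sign and $\ell_t$ does not. It follows that
$$\mathcal R_s(u)\ge\frac23\sum_t(\bar g_t-\bar g_{t+1})^2+\frac{4N}{135},\qquad J(u)\ge\sum_t\bar g_t^2 .$$
If $|\bar g_t|\ge N/2$ for all $t$, then $J(u)\ge N^3/4$. Otherwise,
$$\tfrac34N^2\le\sum_t|\bar g_t-\bar g_{t+1}|\,|\bar g_t+\bar g_{t+1}|\le\sqrt{6J(u)\mathcal R_s(u)} .$$
In both situations $J(u)\mathcal R_s(u)\ge N^4/135$, which proves part 1.

In this example the risk used in [3] vanishes identically, because $\beta_{t+1}$ is determined by $x_t$ and $u_t$. With these weights, the controller of [3] is therefore risk-neutral for all multipliers. Its first input is at least $N/2$, so it exceeds $b_s$ by a factor of at least $N/6$. The policy (3) reduces this factor to $O(\log N)$.

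### Case 2 (Gaussian process noise, Gaussian-mixture output noise)

Let $k=N=R=1$ and $y_t=\alpha_t+\epsilon_t$. Take $w_t\sim\mathcal N(0,1)$ and, independently, $\epsilon_t\sim\frac12\mathcal N(0,\eta^2)+\frac12\mathcal N(0,\eta^{-2})$. Put $\Sigma=\mathrm{Var}(\alpha_0|y_0)$ and $F=\{|y_0|\le\eta^{-1/2}\}$, and let $\eta\to0$.

The probability of $F$ tends to one under the narrow component and to zero under the wide one, so $\mathbb P(F)\to1/2$. Estimating $\alpha_0$ by $y_0$ clipped to $[-T,T]$ shows that
$$\limsup_{\eta\to0}\mathbb E[\mathbf 1_F\Sigma]\le\tfrac12\mathbb E(|\alpha_0|-T)_+^2$$
for every $T$. Hence $L:=\mathbb E[\mathbf 1_F\Sigma]^{-1/2}\to\infty$. On the other hand, revealing the mixture component shows that $\mathbb E\Sigma\ge1/4$ for $\eta\le1$.

The input $u_0=\frac L2\mathbf 1_F$ has $J(u)=(7/4+o(1))L^2$ and
$$\mathcal R_s(u)\le8\,\mathbb E[u_0^2\Sigma]+2\,\mathrm{Var}(\alpha_0^2)=6 .$$
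Set $b_s=6$.

Every policy satisfies $J(u)\ge2L^2-2L\,\mathbb Eu_0$. For small $\eta$, the condition $J(u)\le1.1J^*$ therefore forces $\mathbb Eu_0\ge0.03L$. For an off-line policy, $\chi=\beta_1-\mathbb Eu_0$ is an odd function of $(\alpha_0,y_0)$, so $\mathbb E\,\mathrm{Cov}(\chi,\chi^2|y_0)=0$. Consequently
$$\mathcal R_s(u)\ge4(\mathbb Eu_0)^2\,\mathbb E\Sigma\ge(0.03L)^2\to\infty,$$
which proves part 2.

### Case 3 (Dependent log-concave noises in high dimension)

Let $N=1$, $n=2k+1$ and $C=0$. The output $y_t=\epsilon_t$ lists the entries of a $k\times k$ Wishart matrix $Y_t$ with identity scale and $k+2$ degrees of freedom. Given $Y_t$, let $w_t\sim\mathcal N(0,Y_t)$. The determinants cancel in the joint density, which is proportional to
$$\exp\big(-\tfrac12\operatorname{tr}Y-\tfrac12w^\top Y^{-1}w\big),\qquad Y\succ0 .$$
This is log-concave, since $w^\top Y^{-1}w$ is jointly convex. Writing $Y=Y_0$, we have
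$$\mathcal R_s(u)=4\,\mathbb E[u_0^\top Yu_0]+2\,\mathbb E\operatorname{tr}Y^2 .$$

Let $u_0$ be the first column of $Y^{-1}$, scaled so that $u_{0,1}=L/2$. Standard Wishart identities give $1/(Y^{-1})_{11}\sim\chi_3^2$ and $\mathbb E\sum_{j\ge2}u_{0,j}^2=L^2(k-1)/8$. Take $R=\mathrm{diag}(1,\frac1{2k},\dots,\frac1{2k})$ and $L$ large. Then $J(u)\le1.6L^2$ and
$$\mathcal R_s(u)=3L^2+2\,\mathbb E\operatorname{tr}Y^2\le4L^2=:b_s .$$

Since $\mathbb E[\alpha_0|Y]=0$, an off-line input is a constant. As in Case 2, $J(u)\le1.1J^*$ forces $u_{0,1}\ge0.12L$. Because $\mathbb EY=(k+2)I$, we obtain $\mathcal R_s(u)\ge4(k+2)(0.12L)^2\ge nb_s/200$. This completes the proof of Theorem 2. ∎

## 5 Conclusion and future work

Under log-concave noise, the estimation error can be kept in the risk while the gains are still computed in advance. In fixed dimension and at a small fixed loss in average cost, the worst-case price is a factor of order $\log N$ in the risk budgets. For Gaussian mixtures the price can be arbitrarily large.

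The correct power of $d$ remains open: Theorem 2 gives a linear lower bound, and our upper bound has a much larger exponent. We also have not determined the correct dependence on $\gamma$, or the additional loss caused by replacing the mmse filter with a Kalman filter.

## 6 Appendix

### 6.1 Proof of Proposition 1

We use three standard facts.

- **(F1)** A log-concave law has a log-concave density on its affine hull. Independent products, affine images and conditional laws of log-concave laws are log-concave. Integrating out variables from a log-concave function preserves log-concavity [14, 15].
- **(F2)** A log-concave random vector satisfies $\|X\|_4\le c\|X\|_1$ (Borell's lemma [15]).
- **(F3)** A log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is at most $2^{8d}d^{d/2}(\det\Sigma)^{-1/2}$ [16, Theorem 5.14].

The fibers over $Y$ of the affine hull of $(X,Y)$ are translates of one subspace. Subtracting an affine function of $Y$ from $X$ does not affect (a) or (b). We may therefore assume that $(X,Y)$ has a log-concave density $f$, with $X$ in that subspace. We write $d$ for its dimension; dimension zero is trivial.

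**Random chords.** Let $h$ be $f(X,Y)$ times an independent uniform variable on $(0,1)$. Then $(X,Y,h)$ is uniform under the graph of $f$. For $v\ne0$, let $\ell_v$ be the length of the interval $\{s:f(X+sv,Y)>h\}$. Given $Y$, $h$ and the line $X+\mathbb Rv$, the vector $X$ is uniform on a translate of the segment $[0,\ell_v]v$.

By (F1), the function
$$\phi(v)=\iint\min\{f(x,y),f(x+v,y)\}\,dx\,dy$$
is log-concave. It satisfies $\phi(sv)=\mathbb E(1-s/\ell_v)_+$ for $s\ge0$. Moreover, $1-\phi(v)$ is half the $L_1$ distance between $f$ and its translate, so it is even and subadditive. Hence
$$\|v\|_*:=\lim_{s\downarrow0}\frac{1-\phi(sv)}s=\mathbb E\frac1{\ell_v}$$
is a norm. It is finite because $s\mapsto\log\phi(sv)$ is concave and finite near zero. The same concavity gives
$$\phi(v)\le e^{-\|v\|_*}.\tag{8}$$

Suppose that $\|v\|_*=1$. Then $\mathbb E(1-s/\ell_v)_+\le e^{-s}$, and therefore $\mathbb E(s/\ell_v-1)_+\le e^{-s}-1+s\le s^2/2$. The Markov and Jensen inequalities yield
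$$\mathbb P(\ell_v\ge2s)\le2e^{-s},\qquad\mathbb P(\ell_v\le s)\le2s^2,\qquad\mathbb E\ell_v\ge1.\tag{9}$$

Below, $(X',h')$ is a conditionally independent copy of $(X,h)$ given $Y$.

**Part (a).** Rescale $X$ so that $\|1\|_*=1$, and let $\ell,\ell'$ be the chord lengths of the two copies. The two chords are level sets of the same function, so they are nested and $|X-X'|\le\max\{\ell,\ell'\}$. By (9),
$$\tfrac1{12}\le\tfrac1{12}\mathbb E\ell^2\le\sigma^2\le\|X-\mathbb E[X|Y]\|_4^2\le\|X-X'\|_4^2\le c .$$
This proves the first claim. Conditioning on $(Y,h,g)$ gives $\mathbb P(|X-g|\le s)\le2s\,\mathbb E[1/\ell]=2s$, which proves the second.

**Part (b) for constant $\xi$.** By Auerbach's lemma, there is a basis $v_1,\dots,v_d$ with $\|v_j\|_*=1$ and $\|\sum_jt_jv_j\|_*\ge\max_j|t_j|$. We use it as the coordinate basis, and write $\ell_j=\ell_{v_j}$.

The law of total covariance gives $\Sigma\succeq\frac1{12}\mathbb E[\ell_j^2|Y]\,v_jv_j^\top$ for each $j$. Averaging over $j$,
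$$\Sigma\succeq\frac1{12d}\min_j\mathbb E[\ell_j^2|Y]\;I .$$
By the conditional Markov inequality and (9), $\mathbb P(\mathbb E[\ell_j^2|Y]\le s)\le2\,\mathbb P(\ell_j^2\le2s)\le8s$. Thus
$$\mathbb P(\Sigma\not\succeq\delta I)\le96d^2\delta.\tag{10}$$

It remains to bound $\bar\Sigma$ from above. The event $F=\{\Sigma\succeq I/(384d^2)\}$ has probability at least $3/4$. On $F$, the conditional density is at most $M=(2d)^{cd}$ by (F3). Hence, on $F$,
$$f(x|Y)f(x+v|Y)\le M\min\{f(x|Y),f(x+v|Y)\}.$$
Integrating and using (8),
$$\mathbb P\big(F,\ \max_j|X_j-X_j'|>T\big)\le M\int_{\|v\|_\infty>T}e^{-\|v\|_\infty}dv\le M\,4^d\,d!\,e^{-T/2}.$$
This is at most $1/4$ for $T=cd\log(2d)$. So $\mathbb P(|X_j-X_j'|\le T)\ge1/2$, and part (a) gives $\bar\Sigma_{jj}\le cT^2$. Therefore
$$\bar\Sigma\preceq c\,d\,T^2\sum_jv_jv_j^\top.\tag{11}$$
Together, (10) and (11) give $\mathbb P(\Sigma\not\succeq\delta\bar\Sigma)\lesssim\delta$.

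**Part (b) for general $\xi$.** Since $\xi^2\le2(\mathbb E\xi)^2+2(\xi-\mathbb E\xi)^2$, we may assume that $\xi$ is centered with unit variance. Its positive and negative parts then satisfy $\mathbb E\xi_\pm^2\ge(\mathbb E|\xi|/2)^2\ge1/c$, by (F2).

The probability laws $\mathbb P_\pm\propto\xi_\pm^2\,\mathbb P$ are log-concave. Define $\Sigma_\pm$ and $\bar\Sigma_\pm$ under these laws. Cauchy–Schwarz and (F2) give $\mathbb P_\pm(\cdot)\le c\,\mathbb P(\cdot)^{1/2}$. By (a), for any $\theta$ and any function $g(Y)$, the inequality $|\theta^\top X-g(Y)|^2\ge\theta^\top\bar\Sigma\theta/c$ thus has $\mathbb P_\pm$-probability at least $1/2$. Hence $\bar\Sigma_\pm\succeq\bar\Sigma/c$.

Let $F_\pm=\{\mathbb E[\xi_\pm^2|Y]\ge\frac12\mathbb E[\xi^2|Y]>0\}$ and $\rho=X-\mathbb E[X|Y]$. On $F_\pm$, the conditional versions of Cauchy–Schwarz and (F2) give
$$\theta^\top\Sigma_\pm\theta\le\frac{\mathbb E[\xi^2(\theta^\top\rho)^2|Y]}{\mathbb E[\xi_\pm^2|Y]}\le c\,\theta^\top\Sigma\theta .$$
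So on $F_\pm$, the relation $\Sigma\not\succeq\delta\bar\Sigma$ implies $\Sigma_\pm\not\succeq c\delta\bar\Sigma_\pm$. The events $F_+$ and $F_-$ cover $\{\mathbb E[\xi^2|Y]>0\}$. Applying the case already proved under $\mathbb P_\pm$,
$$\mathbb E\big[\xi^2\mathbf 1\{\Sigma\not\succeq\delta\bar\Sigma\}\big]\le2\sum_\pm\mathbb P_\pm(\Sigma_\pm\not\succeq c\delta\bar\Sigma_\pm)\lesssim\delta .$$

**Part (c).** Apply the chord construction on the affine hull of $X$, with $Y$ constant, and use the original Euclidean norm. Now $\Sigma=\mathrm{Cov}(X)$, and (11) gives $\operatorname{tr}\Sigma\lesssim\max_j|v_j|^2$. The squared norm of a uniform point on a segment of length $l$ has variance at least $l^4/180$. By (9),
$$\mathrm{Var}(|X|^2)\ge\max_j\frac{|v_j|^4\,\mathbb E\ell_j^4}{180}\gtrsim(\operatorname{tr}\Sigma)^2 .$$
Let $m=\mathbb EX$. Expanding $|X|^2$ around $m$ and using (F2),
$$\Big|\sqrt{\mathrm{Var}(|X|^2)}-2\sqrt{m^\top\Sigma m}\Big|\le\|X-m\|_4^2\le c\operatorname{tr}\Sigma .$$
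These two bounds give
$$\mathrm{Var}(|X|^2)\asymp m^\top\Sigma m+(\operatorname{tr}\Sigma)^2\asymp m^\top\Sigma m+\operatorname{tr}(\Sigma^2)=\mathbb E[X^\top\Sigma X].\qquad∎$$

### 6.2 Proof of Lemma 1

Call the matrix in the lemma the *absolute kernel*. Fix $n$. For $j\le n$, let $\Gamma_j$ be the supremum of its norm over all systems of order $j$ satisfying (4), so that $\Gamma_0=0$. Let $\Gamma_j'$ be the same supremum restricted to systems in which every $A_t$ is singular. We will use that the norm of a nonnegative matrix is monotone in its entries.

**Merging time steps.** Partition time into intervals. To the interval $\{a,\dots,b\}$ associate

- the product $A_b\cdots A_a$,
- the block row with blocks $A_b\cdots A_{\tau+1}B_\tau$,
- the block column with blocks $C_tA_{t-1}\cdots A_a$.

By telescoping, this merged system again satisfies (4). Each entry of its absolute kernel is the Frobenius norm of the corresponding block of the original absolute kernel. Hence the part of the original kernel that links different intervals has norm at most that of the merged kernel.

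**Step 1: singular transitions.** Suppose that every $A_t$ is singular. Fix a residue modulo $4n$, and call the times with that residue *cuts*. Set $B_t=0$ and $C_t=0$ at the cuts, and group the times lying between consecutive cuts. Entries of the absolute kernel are at most $\sqrt n$, so the part within groups has norm at most $4n^{3/2}$.

At a cut, factor $A_t=L_tF_t$ through $\mathbb R^{j-1}$, with $\|L_t\|,\|F_t\|\le1$. If the group between cuts $t<t'$ merges to $(\tilde A,\tilde B,\tilde C)$, replace this triple by
$$(F_{t'}\tilde AL_t,\ F_{t'}\tilde B,\ \tilde CL_t),$$
using zero for a missing factor at either end of the horizon. The result has order $j-1$, satisfies (4), and has the same input-output blocks between groups. The part between groups therefore has norm at most $\Gamma_{j-1}$.

Each entry of the original kernel is deleted for at most two of the $4n$ residues. Averaging over the residues gives
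$$\Gamma_j'\le\varrho\,(\Gamma_{j-1}+4n^{3/2}),\qquad \varrho=\Big(1-\frac1{2n}\Big)^{-1}.\tag{12}$$

**Step 2: general transitions.** Put $\delta=e^{-10\sqrt n}$. The last $A_t$ does not enter the kernel, so we set it to zero. Partition time greedily, closing an interval as soon as the product of its matrices $A_t$ has a singular value at most $\delta$.

Let $\nu_t=\operatorname{tr}(I-A_t^\top A_t)$, so that $\nu_t\le\min\{n,-2\log|\det A_t|\}$. Without its last factor, the product over an interval has determinant at least $\delta^n$ in absolute value. On each interval, therefore,
$$\sum_t\nu_t\le n+2n\log(1/\delta)\le21n^{3/2}.$$
By (4), $\|B_t\|_F^2$ and $\|C_t\|_F^2$ are at most $\nu_t$, so the $(t,\tau)$ entry of the kernel is at most $\sqrt{\nu_t\nu_\tau}$. The part within intervals thus has norm at most $21n^{3/2}$.

Now merge the intervals. The singular value decomposition gives $\tilde A_l=A_l'+\delta_lp_lq_l^\top$, where $0\le\delta_l\le\delta$ and the unit vectors $p_l,q_l$ satisfy $A_l'q_l=0$ and $p_l^\top A_l'=0$. The four systems
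$$(A',\tilde B,\tilde C),\qquad(A',p,\tilde C),\qquad(A',p,q^\top),\qquad(A',\tilde B,q^\top)$$
satisfy (4) and have singular transitions. Call their absolute kernels $G_1,G_2,G_3,G_4$. Expanding the products of the $\tilde A_l$ bounds the merged kernel entrywise by
$$G_1+\sum_{m\ge1}\delta^mG_2G_3^{m-1}G_4 .$$
Its norm is at most $\Gamma_j'/(1-\delta\Gamma_j')$ when $\delta\Gamma_j'<1$. Consequently,
$$\Gamma_j\le21n^{3/2}+\varrho\,\Gamma_j'\qquad\text{whenever }\delta\Gamma_j'\le\frac1{2n}.\tag{13}$$

**Step 3: induction.** We have $\varrho^{2n}\le4$ and $100n^{5/2}\delta\le1/(2n)$. Applying (12) and then (13), induction on $j$ gives
$$\max\{\Gamma_j',\Gamma_j\}\le25\,j\,n^{3/2}\varrho^{2j}\le100n^{5/2}.$$
At each step, the bound on $\Gamma_j'$ verifies the condition in (13). ∎

### 6.3 Proof of Lemma 2

For all $x,u$ and $t<N$, the Riccati recursion gives
$$\|x\|^2_{Q_{\mu,t}}+\|u\|_R^2+\|Ax+Bu\|^2_{V_{t+1}}=\|x\|_{V_t}^2+\|u-K_tx\|^2_{H_t}.\tag{14}$$
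Let $x^u$ be the noise-free response to $u$ from the zero state, and put $a_t=H_t^{1/2}(u_t-K_tx_t^u)$. This change of inputs is causal, with a causal inverse.

Write $r=r^0+Ua$, where $r^0$ is the zero-input value of $r$. Summing (14) along $x^u$ gives $|Ua|=|a|$. Then (5) holds with $Z=-U^\top r^0$ and $\zeta=(I-UU^\top)r^0$.

Identity (14) holds for every state. It therefore shows that the one-step map
$$(V_t^{1/2}x_t^u,\ a_t)\mapsto(V_{t+1}^{1/2}x^u_{t+1},\ (Ua)_t)$$
is given by a well-defined linear isometry, whose first argument ranges over the range of $V_t$. Extend it by zero on the kernel of $V_t$. This gives a contraction $\left[\begin{smallmatrix}A_t&B_t\\C_t&D_t\end{smallmatrix}\right]$, so (4) holds and $\|D_t\|\le1$. At $t=N$ we have $|(Ua)_N|=|V_N^{1/2}x_N^u|$, and we take $A_N,B_N,D_N$ to be zero. These matrices realize $U$, so Lemma 1 gives (6) with the constant $(1+100n^{5/2})^2$.

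Finally, $\epsilon_t$ is independent of $u_{0:t-1}$. Up to a policy-independent constant, the stage cost in $\mathcal L$ is thus $\|x_t\|^2_{Q_{\mu,t}}+2m_t^\top x_t+\|u_t\|_R^2$. Completing squares,
$$\mathcal L(u;\mu)=\text{const}+\sum_t\mathbb E\|u_t-K_tx_t-k_t\|^2_{H_t}.$$
The estimation error does not depend on the policy, so (3) is a minimizer. By (5), we also have $\mathcal L=\mathbb E|\zeta|^2+\sum_t\mathbb E|Z_t-a_t|^2$. The unique adapted minimizer of this expression is $a_t=\mathbb E[Z_t|\mathscr F_t]$, and (7) follows. ∎

### 6.4 Proof of Lemma 3

Almost surely, the range of $S_t^i$ lies in that of $\bar S_t^i$. Hence $S_t^i\preceq\lambda\bar S_t^i$, where $\lambda=\operatorname{tr}((\bar S_t^i)^+S_t^i)$ and $+$ denotes the pseudoinverse. This $\lambda$ is a sum of at most $d$ conditional variances of linear functions of $\omega$, each with mean one. Proposition 1(a) and Jensen's inequality give $\|\lambda\|_2\le cd$. By (2) and Cauchy–Schwarz,
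$$\sum_i\mu_i\mathcal R_i(u^\mu)\lesssim\sum_t\|r_t\|_4^2 .$$

Under $u^\mu$ we have $r=\zeta-Ue$. Fact (F2) gives $\|\zeta_t\|_4\le c\|\zeta_t\|_2$. Proposition 1(a), applied to each coordinate, gives $\|e_\tau\|_4\le c\|e_\tau\|_2$. Thus
$$\|r_t\|_4\le c\|\zeta_t\|_2+c\sum_\tau\|U_{t\tau}\|\,\|e_\tau\|_2 .$$
By (6) and (7), $\sum_t\|r_t\|_4^2\lesssim\mathcal L^*$. ∎

### 6.5 Proof of Lemma 4

We construct a nearly optimal dual vector for $\mathcal L$ that vanishes whenever some posterior covariance is very small. We may assume that $\mathcal L^*>0$.

**Step 1: removing very small covariances.** Let $\kappa_t\ge1$ be the least number with $\bar S_t^i\preceq\kappa_tS_t^i$ for both $i$. The pair $(w_t,\epsilon_t)$ is independent of the past, so $\mathrm{Cov}(x_t|\mathscr F_{t-1})\succeq W$ and $\mathrm{Cov}(y_t|\mathscr F_{t-1})\succeq P$. Hence $\kappa_t\le\kappa$. By (2),
$$\sum_t\mathbb E\frac{|r_t''|^2}{\kappa_t}\lesssim\sum_i\mu_i\mathcal R_i(u).\tag{15}$$

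For every scalar affine function $\xi$ of $\omega$, Proposition 1(b) gives
$$\mathbb E[\xi^2\mathbf 1\{\kappa_t>s\}]\lesssim\mathbb E\xi^2/s,\qquad s\ge1.\tag{16}$$
Put $M=c_0/\eta$, where $c_0$ is a large absolute constant. By (16) with $\xi=1$ and a union bound, there is $T$ with $N\le T\lesssim N\eta^{-3}$ such that
$$G=\{\max_t\kappa_t\le T\}\qquad\text{satisfies}\qquad\mathbb P(G^c)\le M^{-3}.$$
Integrating (16) over $1\le s\le\min\{T,\kappa\}$ gives
$$\mathbb E[\mathbf 1_G\kappa_t\xi^2]\lesssim\log(2\min\{T,\kappa\})\,\mathbb E\xi^2\lesssim\eta^{-1}\Lambda\,\mathbb E\xi^2.\tag{17}$$

**Step 2: bounded, centered residuals.** Consider one coordinate $Z_{tj}$ of $Z_t$, and let $\sigma=\|e_{tj}\|_2$. Write $[x]_b$ for $x$ clipped to $[-b,b]$. Following Huber's location estimate [17], choose an $\mathscr F_t$-measurable $g$ such that
$$\tilde e_{tj}:=[Z_{tj}-g]_{M\sigma}\qquad\text{satisfies}\qquad\mathbb E[\mathbf 1_G\tilde e_{tj}|\mathscr F_t]=0.\tag{18}$$

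To see that $g$ exists, use a regular conditional law. As a function of $g$, the conditional expectation in (18) is continuous and nonincreasing, with limits $\pm M\sigma\,\mathbb P(G|\mathscr F_t)$. Take its least zero, which is measurable, or take $g=0$ where these limits vanish.

We next show that clipping loses little energy. Put $g'=g-\mathbb E[Z_{tj}|\mathscr F_t]$ and $b=M\sigma/2$. Then
$$|\tilde e_{tj}|=\min\{|e_{tj}-g'|,2b\}\ge\big|[e_{tj}]_b-[g']_b\big|.$$
We have $\|e_{tj}-[g']_b\|_2\ge\sigma$, because $e_{tj}$ is conditionally centered. If $\sigma>0$, Proposition 1(a) gives $\|e_{tj}-[e_{tj}]_b\|_2\le\|e_{tj}\|_4^2/b\le c\sigma/M$. Hence $\|\tilde e_{tj}\|_2\ge(1-c/M)\sigma$. Since $\mathbb E[\mathbf 1_{G^c}\tilde e_{tj}^2]\le\sigma^2/M$, we obtain
$$\mathbb E[\mathbf 1_G\tilde e_{tj}^2]\ge(1-c/M)\sigma^2.\tag{19}$$

**Step 3: the dual vector.** Define
$$p=\mathbf 1_G(\zeta-U\tilde e),\qquad\text{so that}\qquad|p|^2=\mathbf 1_G(|\zeta|^2+|\tilde e|^2).$$
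Cauchy–Schwarz and (F2) give $\mathbb E[\mathbf 1_{G^c}|\zeta|^2]\le cM^{-3/2}\,\mathbb E|\zeta|^2$. Combining this with (7) and (19), and taking $c_0$ large enough,
$$\mathbb E|p|^2\ge(1-\eta)\mathcal L^*.\tag{20}$$

For an admissible policy, (5) gives $p^\top r=\mathbf 1_G\big(|\zeta|^2+\tilde e^\top(Z-a)\big)$. Both $a_{tj}$ and $g$ are $\mathscr F_t$-measurable, so (18) yields
$$\mathbb E[\mathbf 1_G\tilde e_{tj}(Z_{tj}-a_{tj})|\mathscr F_t]=\mathbb E[\mathbf 1_G\tilde e_{tj}(Z_{tj}-g)|\mathscr F_t]\ge\mathbb E[\mathbf 1_G\tilde e_{tj}^2|\mathscr F_t].$$
Therefore
$$\mathbb E|p|^2\le\mathbb E[p^\top r].\tag{21}$$

By construction, $|\tilde e_\tau|\le M\|e_\tau\|_2$ almost surely. Hence
$$|p_t|\le\mathbf 1_G\Big(|\zeta_t|+M\sum_\tau\|U_{t\tau}\|\,\|e_\tau\|_2\Big).$$
Apply (17) to the coordinates of $\zeta_t$ and to $\xi=1$. Then (6), (7) and (20) give
$$\sum_t\mathbb E[\kappa_t|p_t|^2]\lesssim M^2\eta^{-1}\Lambda\,\mathcal L^*\lesssim\eta^{-3}\Lambda\,\mathbb E|p|^2.\tag{22}$$

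**Step 4: conclusion.** Split $r$ into $r'$ and $r''$ in (21), and apply Cauchy–Schwarz to each part:
$$\|p\|_2^2\le\|p\|_2\sqrt{J(u)}+\Big(\sum_t\mathbb E[\kappa_t|p_t|^2]\Big)^{1/2}\Big(\sum_t\mathbb E\frac{|r_t''|^2}{\kappa_t}\Big)^{1/2}.$$
Insert (15) and (22), divide by $\|p\|_2$, and use (20). This proves the lemma with $D=c\,d^{\,c}\eta^{-3}\Lambda$. ∎
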